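\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\gh}{\widehat{g}}

\begin{document}

\title{A square-root barrier for robust smoothing splines on clean data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust smoothing splines are known to converge at the optimal rate for a fixed regression function and noise level. The theory for the density power divergence keeps the effective dimension of the fit below $\sqrt n$. We show that this restriction marks a real limit when the signal-to-noise ratio grows. Consider Gaussian responses with known variance on a regular grid and a Sobolev ball of order $m$, whose optimal effective dimension $d$ satisfies $d\to\infty$ and $d=o(n)$. With a fixed tuning constant, density power divergence and Huber splines can attain the minimax rate if and only if $d=O(\sqrt n)$, even when an oracle chooses the penalty parameter and the local minimizer. Above this threshold, the worst-case squared error of optimally penalized global minimizers exceeds the minimax rate by a factor of exact order $\min\{(d^2/n)^{\kappa},n/d\}$. Here $\kappa=2m/(4m^2+1)$ for the divergence and $\kappa=2m/(8m^2+2m+1)$ for Huber's loss. For $m\ge2$ and a polynomial range of $d$, the first exponent is also exact for the best local minimizer. A lower bound with the same threshold holds for binomial responses with many trials. A piecewise polynomial Huber fit has no such barrier.
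\end{abstract}

\section{Introduction}

Suppose that we observe the Gaussian member of the family of nonparametric generalized linear models (GLMs),
\begin{align}
\label{eq:model}
Y_i=g_0(t_i)+\sigma e_i,\qquad t_i=(i-1/2)/n,\qquad (i=1,\ldots,n).
\end{align}
The $e_i$ are independent standard normal variables, the dispersion $\sigma^2$ is known, and $g_0$ lies in the Sobolev space $\W^{m,2}([0,1])$ for some $m\ge1$. Writing $\|\cdot\|$ for the $\mathcal L^2([0,1])$-norm, the least-squares smoothing spline with penalty parameter $\lambda\le1$ has squared error of order at most
\begin{align}
\label{eq:classical}
\sigma^2n^{-1}\lambda^{-1/(2m)}+\lambda\|g_0^{(m)}\|^2 .
\end{align}
This bound holds until the effective dimension $\lambda^{-1/(2m)}$ reaches the order of $n$. We ask how much of it survives when the squared loss is replaced by a robust one.

Robust smoothing splines go back to \citet{Huber:1979}. For smooth losses, \citet{Cox:1983} and \citet{Oh:2007} obtained the least-squares rates by linearization. Less regular losses were treated by \citet{vdG:2002}, \citet{Shang:2010} and \citet{Kal:2020}. Our starting point is the work of \citet{KCV:2022}, who extended the approach to GLMs by penalizing the density power divergence (DPD) of \citet{Basu:1998}. Their Theorem~1 fixes $g_0$, scales the dispersion to one, and produces a local minimizer with squared error $O_P(n^{-1}\lambda^{-1/(2m)}+\lambda)$. Like Theorem~2 of \citet{Kal:2020}, it requires
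\begin{align}
\label{eq:cond}
n\lambda^{1/m}\to\infty,
\end{align}
that is, an effective dimension of smaller order than $\sqrt n$. Least squares needs no such condition, and one might expect a finer proof to remove it.

These results do not show how the error depends on the signal-to-noise ratio, although it is this ratio that makes a large effective dimension desirable. The closest upper bounds we know of are those of \citet{MPC:2021} for quantile trend filtering. They track the radius of the function class, but measure the error in a Huber-type loss that is weaker than squared error. The minimax theory of \citet{Du:2018}, \citet{Zhao:2023}, \citet{Moradi:2025} and \citet{Li:2026} quantifies the damage done by contamination, whereas our data contain none. Lower bounds that hold for all values of a penalty parameter were obtained by \citet{ZWJ:2017} in sparse linear regression. In image processing it is known that a robust data term can erase small features of high contrast \citep{Chan:2005}. We are not aware of an earlier result showing that robust smoothing splines lose the minimax rate on Gaussian data.

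We prove that they do, and that \eqref{eq:cond} identifies where. Let $d$ be the optimal effective dimension for a Sobolev ball, with $d\to\infty$ and $d=o(n)$. For a class of losses containing the DPD and Huber's loss, with fixed tuning constant, the minimax rate is attainable precisely when $d=O(\sqrt n)$. The negative half of this statement covers every penalty parameter and every stationary point. For global minimizers we determine the exact rate above the threshold, including its dependence on the tuning constant, and find that bounded losses fare worse than Huber's. For $m\ge2$ and a polynomial range of $d$, no local minimizer of the DPD improves on that rate. We also show that bounded losses fall behind least squares at every fixed smooth function outside the null space of the penalty, in a suitable range of small noise levels. Finally, we extend one lower bound to binomial responses and exhibit a robust estimator without the barrier.

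\section{The family of estimators}
\label{sec:2}

\subsection{Density power divergence and M-type splines}

For a family of densities $f_\theta$ and $\alpha\in(0,1]$, \citet{KCV:2022} minimize
\begin{align}
\label{eq:dpd}
\frac1n\sum_{i=1}^n l_\alpha(Y_i,g(t_i))+\lambda\|g^{(m)}\|^2,\qquad l_\alpha(y,\theta)=\int f_\theta^{1+\alpha}-\Big(1+\frac1\alpha\Big)f_\theta^\alpha(y),
\end{align}
over $\W^{m,2}([0,1])$. In model \eqref{eq:model}, up to constants and a rescaling of $\lambda$, this objective is
\begin{align}
\label{eq:obj}
L_{\gamma,\lambda}(g)=\frac{\sigma^2}{n}\sum_{i=1}^n\rho_\gamma\Big(\frac{Y_i-g(t_i)}{\sigma}\Big)+\lambda\|g^{(m)}\|^2,\qquad \rho_\gamma(x)=\gamma^2\rho(x/\gamma),
\end{align}
with $\rho(x)=1-e^{-x^2/2}$ and $\gamma=\alpha^{-1/2}$. We study \eqref{eq:obj} for a general loss $\rho$, a tuning constant $\gamma\ge1$ and $\lambda>0$. For the losses considered below, the gross-error sensitivity of the associated location estimator is of order $\gamma$, so that large $\gamma$ means little robustness.

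A \emph{stationary point} is a function at which all directional derivatives of the objective vanish. Every local minimizer is a stationary point.

\subsection{The benchmark}

Let $\G(R)=\{g\in\W^{m,2}([0,1]):\|g^{(m)}\|\le R\}$. We allow $R$, $\sigma$ and $\gamma$ to depend on $n$. Only the ratio $R/\sigma$ matters, so the reader may think of a fixed ball and a decreasing noise level. The two terms in \eqref{eq:classical} balance over $\G(R)$ at $\lambda=d^{-2m}$, where
\begin{align*}
d=(nR^2/\sigma^2)^{1/(2m+1)}.
\end{align*}
For $1\le d\le n$ the minimax squared error over $\G(R)$ is of order $\sigma^2d/n$ \citep[see, e.g.,][Chapter 2]{Nem:2000}. Lemma~\ref{lem:ls} below recalls that least squares attains this rate. At the optimal $\lambda$ we have $n\lambda^{1/m}=n/d^2$, so that \eqref{eq:cond} reads $d=o(\sqrt n)$.

\section{Asymptotic behaviour of the estimators}
\label{sec:3}

\subsection{The exact rate}

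We work under the following assumptions.
\begin{itemize}
\item[(A1)] The loss $\rho$ is even with $\rho(0)=0$. Its derivative $\psi$ has bounded variation on $\mathbb R$, is Lipschitz with constant one, is nonnegative on $[0,\infty)$, and satisfies $\liminf_{x\downarrow0}\psi(x)/x>0$.
\item[(A2)] There are $q\in[0,1]$ and $c,C>0$ such that $\rho(x)\ge c|x|^q$ and $|\rho(y+x)-\rho(y)|\le C|x|^q$ for all $|x|\ge1$ and $y\in\mathbb R$.
\item[(A3)] As $n\to\infty$, $d\to\infty$ and $d/n\to0$.
\end{itemize}

Assumption (A1) describes a bounded score that is roughly linear near the origin, and (A2) records how fast the loss grows. Convexity is not required. Assumption (A3) says that the problem is nonparametric and that smoothing can improve on the raw data.

\begin{example}[Bounded losses]
\normalfont
The DPD loss and Tukey's bisquare, for which $\psi(x)=x(1-x^2)_+^2$, satisfy (A1)--(A2) with $q=0$.
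\end{example}

\begin{example}[Unbounded losses]
\normalfont
Huber's loss, for which $\psi(x)=\max\{-1,\min(x,1)\}$, has $q=1$. The losses $\{(1+x^2)^{q/2}-1\}/q$ cover the intermediate values.
\end{example}

Define
\begin{align}
\label{eq:rate}
\kappa_q=\frac{2m(2-q)}{8m^2+2+(2m-1)q},\qquad D_q=d\max\Big\{1,\frac{d^2}{n\gamma^2}\Big\}^{\kappa_q},\qquad r_q=\sigma^2\min\Big\{\frac{D_q}{n},1\Big\}.
\end{align}
In particular, $\kappa_0=2m/(4m^2+1)$ and $\kappa_1=2m/(8m^2+2m+1)$. Our first result bounds the error from below.

\begin{theorem}
\label{thm:1}
Assume (A1)--(A3), $\gamma\ge1$ and $d^2\ge n\gamma^2$. There is a $c>0$, depending only on $m$ and $\rho$, with the following properties.
\begin{itemize}
\item[(i)] For some sequence $g_0=g_{0,n}\in\G(R)$, with probability tending to one,
\begin{align*}
\|\gh-g_0\|^2\ge c\,r_q
\end{align*}
for all $\lambda>0$, all $\gamma'\in[1,\gamma]$ and all global minimizers $\gh$ of $L_{\gamma',\lambda}$.
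\item[(ii)] For some sequence $g_0=g_{0,n}\in\G(R)$, the same holds for all stationary points, with $r_1$ in place of $r_q$.
\end{itemize}
\end{theorem}

The bounds are simultaneous, so they apply to every data-driven choice of $\lambda$. For the DPD they also apply to every data-driven $\widehat\alpha_n\in[\gamma^{-2},1]$. The next theorem shows that part (i) is sharp.

\begin{theorem}
\label{thm:2}
Assume (A1)--(A3) and $\gamma\ge1$. There is a constant $N_0$, depending only on $m$ and $\rho$, such that the following holds. Put $\lambda=D_q^{-2m}$ if $D_q\le n/N_0$, and $\lambda=n^{-2m-2}$ otherwise. Then $L_{\gamma,\lambda}$ has a global minimizer, and
\begin{align*}
\lim_{A\to\infty}\liminf_{n\to\infty}\inf_{g_0\in\G(R)}\Pr\big[\text{every global minimizer satisfies } \|\gh-g_0\|^2\le A\,r_q\big]=1.
\end{align*}
\end{theorem}

For cubic splines with a fixed tuning constant, the factor lost above the threshold is $(d^2/n)^{4/17}$ with the DPD and $(d^2/n)^{4/37}$ with Huber's loss. This continues until $d$ reaches $n^{21/25}$ and $n^{41/45}$, respectively. From there on the worst-case error is of order $\sigma^2$, as for interpolation, while least squares still achieves $o(\sigma^2)$.

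The exponent $\kappa_0$ has a simple explanation. A bump of width $\ell$ on the boundary of $\G(R)$ has squared norm of order $R^2\ell^{2m}$. Fitting it costs $\lambda R^2$ in penalty. With a bounded loss, ignoring it costs only about $\sigma^2\gamma^2\ell$. Bumps narrower than $\lambda R^2/(\sigma^2\gamma^2)$ are therefore discarded as clusters of outliers. At $\lambda=d^{-2m}$ this width equals $d/(n\gamma^2)$, which exceeds the bandwidth $1/d$ exactly when $d^2>n\gamma^2$. The estimator must then undersmooth, and $D_0$ is the dimension that balances the variance against the discarded signal.

\begin{cor}
\label{cor:1}
Assume (A1)--(A3) and $\gamma\ge1$. Let $\lambda$ and a stationary point $\gh$ of $L_{\gamma,\lambda}$ be chosen with knowledge of both the data and $g_0$. A choice with $\|\gh-g_0\|^2=O_P(\sigma^2d/n)$ uniformly over $\G(R)$ exists if and only if $d=O(\gamma\sqrt n)$. For the DPD this condition is $\alpha=O(n/d^2)$.
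\end{cor}

Thus, within this family, rate optimality forces a gross-error sensitivity of order at least $d/\sqrt n$. To see what this means for \eqref{eq:cond}, fix $\alpha$ and take any $\lambda\to0$ with $n\lambda^{1/(2m)}\to\infty$. Consider all $g_0$ for which the second term in \eqref{eq:classical} is at most the first. They form a ball $\G(R)$ with $d=\lambda^{-1/(2m)}$. If $n\lambda^{1/m}\to\infty$, then by Theorem~\ref{thm:2} all global minimizers obey \eqref{eq:classical} in probability, uniformly over this ball. If $n\lambda^{1/m}\to0$, then by Theorem~\ref{thm:1}(ii) no choice of local minimizers does.

\subsection{Local minimizers of the divergence}

Theorem~\ref{thm:1} leaves open whether a well-chosen local minimizer of the DPD could recover Huber's rate. This is relevant because the theorem of \citet{KCV:2022} concerns a local minimizer, and their algorithm is a local one. A different construction, which exploits the natural boundary conditions of the spline, rules this out.

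\begin{theorem}
\label{thm:3}
Let $m\ge2$ and $\rho(x)=1-e^{-x^2/2}$, and assume (A3) and $d^2\ge n$. For every fixed $\gamma\ge1$ and $\epsilon>0$ there are $c>0$ and a sequence $g_0=g_{0,n}\in\G(R)$ such that, for all large $n$ and with probability at least $1-\epsilon$,
\begin{align}
\label{eq:local}
\|\gh-g_0\|^2\ge c\,\frac{\sigma^2d}{n}\min\Big\{\Big(\frac{d^2}{n}\Big)^{\kappa_0},\ d^{1/(4m+1)},\ \frac nd\Big\}
\end{align}
for all $\lambda>0$, all $\gamma'\in[1,\gamma]$ and all stationary points $\gh$ of $L_{\gamma',\lambda}$.
\end{theorem}

The middle term in \eqref{eq:local} is redundant when
\begin{align}
\label{eq:range}
n^{1/2}\le d\le n^{2m(4m+1)/\{(2m+1)(6m-1)\}}.
\end{align}
For cubic splines the upper limit is $n^{36/55}$. In this range $r_0$ is therefore the exact rate of the best local minimizer as well.

More generally, \eqref{eq:local} is of larger order than Huber's rate $r_1$ whenever $z=d^2/n\to\infty$ and $r_1=o(\sigma^2)$. Indeed, the first and third terms then dominate $z^{\kappa_1}$. So does the second, because eventually $d=z\cdot n/d\ge z^{1+\kappa_1}$, and $4m\kappa_1<1$.

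\subsection{Fixed regression functions}

The unfavourable functions above change with $n$. For bounded losses, a loss of efficiency also occurs at each fixed smooth function.

\begin{theorem}
\label{thm:4}
Assume (A1)--(A2) with $q=0$, and fix $\gamma\ge1$. Fix $g_0\in\W^{m+1,2}([0,1])$ with $g_0^{(m)}\not\equiv0$. Suppose that $n\sigma^{2/m}\to0$ and $n\sigma^{1/m}\to\infty$. Then there is a $c>0$ such that, with probability tending to one,
\begin{align*}
\|\gh-g_0\|^2\ge c\,n^{-1}\sigma^{2-1/m}
\end{align*}
for all $\lambda>0$, all $\gamma'\in[1,\gamma]$ and all global minimizers $\gh$ of $L_{\gamma',\lambda}$. The mean squared error of a suitably penalized least-squares spline, divided by this bound, is $O\{(n\sigma^{2/m})^{1/(2m+2)}\}=o(1)$.
\end{theorem}

For instance, at $g_0(t)=t^2$ and $\sigma=n^{-3/2}$, the efficiency of the cubic DPD spline relative to least squares tends to zero for every fixed $\alpha\in(0,1]$, however small.

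\subsection{Binomial responses}

In other GLMs small dispersion arises from aggregation. Let the $Y_i$ be independent binomial variables with $k=k_n$ trials and logits $g_0(t_i)$, on the same grid. The role of $\sigma^2$ is now played by $1/k$. Let $\G_1=\{g\in\G(1):\sup_t|g(t)|\le1\}$.

\begin{theorem}
\label{thm:5}
Fix $\alpha\in(0,1]$, and suppose that $d=(nk)^{1/(2m+1)}$ satisfies $\sqrt n\le d=o(n)$. Some estimator has mean squared error $O\{d/(nk)\}$ uniformly over $\G_1$. However, there are $c>0$ and a sequence $g_0=g_{0,n}\in\G_1$ such that, with probability tending to one,
\begin{align*}
\|\gh-g_0\|^2\ge c\,\frac{d}{nk}\min\Big\{\Big(\frac{d^2}{n}\Big)^{\kappa_1},\frac nd\Big\}
\end{align*}
for all $\lambda>0$ and all stationary points $\gh$ of \eqref{eq:dpd}.
\end{theorem}

\subsection{A robust estimator without the barrier}

A bounded score does not cause the barrier by itself. Return to model \eqref{eq:model} and split $[0,1]$ at multiples of $1/n$ into intervals with lengths between $1/d$ and $3/d$. On each interval, let $\widetilde g$ be a polynomial $P$ of degree less than $m$ that minimizes the sum of $\rho_\gamma\{(Y_i-P(t_i))/\sigma\}$ over the design points there. Robust piecewise polynomial fits are classical \citep[see, e.g.,][]{Chaudhuri:1991}. The point of the next result is its uniformity in $d$.

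\begin{prop}
\label{prop:1}
Let $\rho$ be Huber's loss, $\gamma\ge1$ and $1\le d\le n/(2m)$. There are $c,C>0$, depending only on $m$, such that if at most $n_{\rm out}\le cn/d$ responses are replaced by arbitrary values, then
\begin{align*}
\sup_{g_0\in\G(R)}\E\|\widetilde g-g_0\|^2\le C\,\frac{\sigma^2d}{n}\Big(1+\frac{\gamma^2n_{\rm out}^2}{n}\Big).
\end{align*}
\end{prop}

When $d\ge\gamma\sqrt n$, this estimator keeps the clean-data minimax rate even with $cn/d$ gross outliers.

\section{Discussion}

Scaling the dispersion to one is harmless for a single regression function. It does, however, hide a phase transition at effective dimension $\sqrt n$, which comes from combining a bounded score with a quadratic roughness penalty. Beyond it, high efficiency in the location model no longer guarantees even the optimal rate for the spline.

Our results do not contradict those of \citet{KCV:2022}. For fixed $g_0$ and $\sigma$ one has $d\asymp n^{1/(2m+1)}$, well below the threshold, and we do not claim that \eqref{eq:cond} is necessary in that setting. We have not determined the rate of the best local minimizer of the DPD for $m=1$ or beyond the range \eqref{eq:range}, nor the exact rate for binomial responses. We have also not treated lower-rank splines, where the number of knots is a second means of regularization.

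\appendix

\section*{Appendix: proofs of the theoretical results}

\section{Notation and auxiliary results}

Dividing the responses and all functions by $\sigma$ leaves $\lambda$ unchanged. Unless stated otherwise we therefore take $\sigma=1$, so that $R^2=d^{2m+1}/n$. The positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $m$ and $\rho$.

We write $u=\gh-g_0$, $u_i=u(t_i)$ and $\|u\|_n^2=n^{-1}\sum_iu_i^2$. The $\mathcal L^2$-norm and the supremum norm on an interval $I$ are $\|\cdot\|_I$ and $\|\cdot\|_{\infty,I}$, and $i\in I$ means $t_i\in I$. A \emph{block} is a union of consecutive cells $[(i-1)/n,i/n]$. For $1/n\le h\le1$, an \emph{$h$-partition} is a partition of $[0,1]$ into blocks with lengths in $[h,3h]$. We fix a smooth function $b:\mathbb R\to[0,1]$ that has compact support in $(0,1)$ and equals one on $[1/4,3/4]$.

Put $\psi_\gamma=\rho_\gamma'$. Let $\omega(x)=x^2$ for $|x|\le\gamma$ and $\omega(x)=\gamma^{2-q}|x|^q$ otherwise. By (A1)--(A2), $\psi_\gamma$ is Lipschitz with constant one and, uniformly in $\gamma\ge1$,
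\begin{align}
\label{eq:loss}
|\psi_\gamma|\le C\gamma,\quad \E\{e_1\psi_\gamma(e_1)\}\ge c,\quad \rho_\gamma\ge c\,\omega,\quad |\rho_\gamma(y+x)-\rho_\gamma(y)|\le C\gamma^{2-q}|x|^q .
\end{align}

A stationary point satisfies
\begin{align}
\label{eq:stat}
\frac1n\sum_{i=1}^n\psi_\gamma(e_i-u_i)v(t_i)=2\lambda\langle\gh^{(m)},v^{(m)}\rangle,\qquad v\in\W^{m,2}([0,1]).
\end{align}
Taking $v(t)=\int_t^1(s-t)^{m-1}\phi(s)\,ds$ with arbitrary $\phi\in\mathcal L^2([0,1])$ shows that $\gh^{(m)}(s)$ is a linear combination of the functions $(s-t_i)_+^{m-1}$. Hence $\gh$ is a piecewise polynomial of degree less than $2m$ with knots $t_i$, and $\gh^{(m)}=0$ on $[0,t_1)$. If $m\ge2$, then $\gh^{(m)}$ is Lipschitz.

\begin{lemma}
\label{lem:med}
Let $I$ be a block of length $\ell\ge2m/n$, let $v\in\W^{m,2}(I)$, and let $v_I^*$ be a median of $\{|v(t_i)|:i\in I\}$. Then
\begin{align*}
\max_{j<m}\ell^j\|v^{(j)}\|_{\infty,I}\le C\big(v^*_I+\ell^{m-1/2}\|v^{(m)}\|_I\big).
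\end{align*}
Consequently, for $v\in\W^{m,2}([0,1])$ and $2m/n\le h\le1$,
\begin{align}
\label{eq:emb}
\|v\|^2+\max_{j<m}h^{2j+1}\|v^{(j)}\|_\infty^2\le C\big(\|v\|_n^2+h^{2m}\|v^{(m)}\|^2\big).
\end{align}
\end{lemma}

\begin{proof}
A Taylor polynomial $P$ of $v$ of degree $m-1$ satisfies $\ell^j\|(v-P)^{(j)}\|_{\infty,I}\le\ell^{m-1/2}\|v^{(m)}\|_I$ for $j<m$. At least half of the design points in $I$ have $|v(t_i)|\le v_I^*$. Among them we can choose $m$ at mutual distances at least $\ell/(4m)$. Lagrange interpolation at these points bounds $P$ and its derivatives, which proves the first claim. The second follows by applying the first to each block of an $h$-partition, since a squared median is at most twice the mean square.
\end{proof}

\begin{lemma}[Least squares]
\label{lem:ls}
Suppose that the errors $Y_i-g_0(t_i)$ are independent and centred with variances at most $\sigma^2$. For $\rho(x)=x^2/2$ and $\lambda=h^{2m}$ with $2m/n\le h\le1$,
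\begin{align*}
\E\|\gh-g_0\|^2\le C\sigma^2/(nh)+Ch^{2m}\|g_0^{(m)}\|^2.
\end{align*}
If $g_0\in\W^{m+1,2}([0,1])$, the last term may be replaced by $C(g_0)h^{2m+1}$.
\end{lemma}

\begin{proof}
This is well known. Let $\|v\|_*^2=\|v\|_n^2+2\lambda\|v^{(m)}\|^2$. The normal equations give
\begin{align*}
\|u\|_*^2=n^{-1}\sum_i\{Y_i-g_0(t_i)\}u_i-2\lambda\langle g_0^{(m)},u^{(m)}\rangle.
\end{align*}
By \eqref{eq:emb}, point evaluations have squared dual norm at most $C/h$. The first linear functional of $u$ on the right thus has expected squared dual norm at most $C\sigma^2/(nh)$. The second has dual norm at most $Ch^m\|g_0^{(m)}\|$. For smoother $g_0$, integration by parts and \eqref{eq:emb} give
\begin{align*}
|\langle g_0^{(m)},u^{(m)}\rangle|\le C(g_0)\|u^{(m-1)}\|_\infty\le C(g_0)h^{1/2-m}\|u\|_* .
\end{align*}
Finally, $\|u\|\le C\|u\|_*$ by \eqref{eq:emb}.
\end{proof}

\section{Proof of Theorem 1}

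The first lemma handles small values of $\lambda$ and the second handles large ones.

\begin{lemma}
\label{lem:var}
Let $N=N_n\ge1$ be integers with $h=N/n\to0$. Suppose that $R_1=\|g_0^{(m)}\|_{[1/2,1]}$ satisfies $NR_1^2(h^{2m+1}+n^{-2m})\to0$. Then, with probability tending to one, $\|\gh-g_0\|^2\ge c/N$ for all $\gamma\ge1$, all $\lambda\le h^{2m}$ and all stationary points $\gh$ of $L_{\gamma,\lambda}$.
\end{lemma}

\begin{proof}
Take $B=\lfloor1/(2h)\rfloor$ consecutive blocks $[x_j,x_j+h]$ ending at $1$, and call their union $I$. Put
\begin{align*}
b_j(t)=b\Big(\frac{t-x_j}{h}\Big),\qquad Z_j=\frac1N\sum_ie_ib_j(t_i),\qquad v=\sum_{j=1}^BZ_jb_j .
\end{align*}
The $Z_j$ are independent $N(0,\nu/N)$ variables, where $\nu=N^{-1}\sum_ib_j(t_i)^2\in[1/3,1]$. Since $B\to\infty$, with probability tending to one
\begin{align}
\label{eq:vbound}
\|v\|_n+h^{2m}\|v^{(2m)}\|\le CN^{-1/2}.
\end{align}

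For an odd function $\phi$ let $H(\phi)=n^{-1}\sum_i\phi(e_i)v(t_i)$. By \eqref{eq:loss}, $\E H(\psi_\gamma)=hB\nu\,\E\{e_1\psi_\gamma(e_1)\}/N\ge c/N$. To control the fluctuations uniformly in $\gamma$, write
\begin{align*}
\psi_\gamma=\int_0^\infty\psi_\gamma'(s)\phi_s\,ds,\qquad \phi_s(x)=\operatorname{sign}(x)1\{|x|>s\}.
\end{align*}
The variable $N^{-1}\sum_i\phi_s(e_i)b_j(t_i)$ has fourth moment at most $4N^{-2}\Pr[|e_1|>s]$. Independence of the blocks and the Schwarz inequality give $\operatorname{Var}H(\phi_s)\le ChN^{-2}\Pr[|e_1|>s]^{1/2}$. As $|\psi_\gamma'|\le1$,
\begin{align*}
\E\sup_{\gamma\ge1}|H(\psi_\gamma)-\E H(\psi_\gamma)|\le\int_0^\infty\{\operatorname{Var}H(\phi_s)\}^{1/2}ds\le Ch^{1/2}/N.
\end{align*}
Hence $\inf_\gamma H(\psi_\gamma)\ge c/N$ with probability tending to one.

Now insert $v$ in \eqref{eq:stat} and integrate by parts. The Lipschitz property of $\psi_\gamma$ yields
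\begin{align}
\label{eq:vartest}
H(\psi_\gamma)\le\Big(\frac1n\sum_{i\in I}u_i^2\Big)^{1/2}\|v\|_n+2h^{2m}\|u\|\,\|v^{(2m)}\|+2h^{2m}|\langle g_0^{(m)},v^{(m)}\rangle|.
\end{align}
The last term has second moment at most $Ch^{2m+1}R_1^2/N=o(N^{-2})$.

On $K_i=[t_i,t_i+1/(2n)]$ the function $\gh$ is a polynomial of degree less than $2m$, and $g_0$ is within $n^{1/2-m}\|g_0^{(m)}\|_{K_i}$ of its Taylor polynomial. The equivalence of norms on polynomials gives $u_i^2/n\le C\|u\|_{K_i}^2+Cn^{-2m}\|g_0^{(m)}\|_{K_i}^2$. Therefore $n^{-1}\sum_{i\in I}u_i^2\le C\|u\|^2+o(1/N)$. With \eqref{eq:vbound}, inequality \eqref{eq:vartest} becomes
\begin{align*}
c/N\le CN^{-1/2}\|u\|+o_P(1/N),
\end{align*}
where the remainder does not depend on $\gamma$, $\lambda$ or $\gh$.
\end{proof}

\begin{lemma}
\label{lem:bias}
Let $I$ be a block of length $\ell$ and put $\mu=\lambda\ell^{-2m}$. Whatever the responses, every global minimizer of $L_{\gamma,\lambda}$ is within $C\gamma\mu^{-1/(2-q)}$ of a polynomial of degree less than $2m$, uniformly on $I$. Every stationary point is within $C\gamma\mu^{-1}$ of such a polynomial.
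\end{lemma}

\begin{proof}
Let $\Pi$ be the polynomial of degree less than $2m$ that matches $\gh,\ldots,\gh^{(m-1)}$ at both ends of $I$. Put $v=\gh-\Pi$ on $I$ and $v=0$ elsewhere. Then $v\in\W^{m,2}([0,1])$, and integration by parts gives $\langle\gh^{(m)},v^{(m)}\rangle=\|v^{(m)}\|^2$. Taylor's formula gives $\mu\ell\|v\|_\infty^2\le\lambda\|v^{(m)}\|^2$.

For a global minimizer, comparison with $\gh-v$ and \eqref{eq:loss} show that $\lambda\|v^{(m)}\|^2\le C\ell\gamma^{2-q}\|v\|_\infty^q$. For a stationary point, \eqref{eq:stat} shows that $\lambda\|v^{(m)}\|^2\le C\ell\gamma\|v\|_\infty$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Put $z=d^2/(n\gamma^2)$ and $x_*=\min\{z^{\kappa_q},n/d\}$, so that $r_q=dx_*/n$ and $1\le x_*\le d$. Define
\begin{align}
\label{eq:par1}
N=\lceil n/(dx_*)\rceil,\qquad h=N/n,\qquad x=1/(dh)\in[x_*/2,x_*].
\end{align}
Then $h\to0$ and $1/N=dx/n\ge r_q/2$.

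Let $c_*\in(0,1)$ be a small constant. By (A3), $x^{1/(2m)}/d$ tends to zero and is of larger order than $1/n$. For large $n$ we may therefore choose a multiple $\ell<1/2$ of $1/n$ of the form $\ell=c_1x^{1/(2m)}/d$ with $c_1\in[c_*/2,c_*]$. Put $a=R\ell^{m-1/2}$ and $\mu=\lambda\ell^{-2m}$. For $\lambda\ge h^{2m}$, direct calculation gives
\begin{align}
\label{eq:par2}
\ell a^2=\frac{c_1^{2m}}{N},\qquad a^2=c_1^{2m-1}\,\frac{d^2}{n}\,x^{1-1/(2m)},\qquad \mu\ge c_1^{-2m}x^{-2m-1}.
\end{align}
Since $1/\kappa_q=(4m+2)/(2-q)-1+1/(2m)$, it follows that
\begin{align}
\label{eq:par3}
\mu(a/\gamma)^{2-q}\ge c_1^{-1}\big(zx^{-1/\kappa_q}\big)^{1-q/2}\ge1/c_* .
\end{align}

Take $g_0(t)=a\,b(t/\ell)/\|b^{(m)}\|$. Then $\|g_0^{(m)}\|=R$, and $g_0$ vanishes on $[1/2,1]$. For $\lambda\le h^{2m}$ the assertion follows from Lemma~\ref{lem:var}.

Let $\delta>0$ be the $\mathcal L^2([0,1])$-distance from $b/\|b^{(m)}\|$ to the polynomials of degree less than $2m$. For $\lambda\ge h^{2m}$ and $\gamma'\le\gamma$, Lemma~\ref{lem:bias} on $[0,\ell]$ and \eqref{eq:par3} show that every global minimizer satisfies
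\begin{align*}
\|\gh-g_0\|\ge\ell^{1/2}\big(\delta a-C\gamma\mu^{-1/(2-q)}\big)\ge\ell^{1/2}a\,\big(\delta-Cc_*^{1/2}\big).
\end{align*}
Choose $c_*$ with $Cc_*^{1/2}\le\delta/2$. By \eqref{eq:par2} the squared error is at least $c/N$, which proves (i). For (ii), repeat the construction with $1$ in place of $q$ and use the second part of Lemma~\ref{lem:bias}.
\end{proof}

\section{Proofs of Theorem 2 and Corollary 1}

The usual comparison with $g_0$ controls only $\sum_i\omega(u_i)$ and the penalty. Converting this directly into squared error loses a power of $n$, because it allows the stochastic error of the whole sample to gather in one place. We therefore argue block by block.

Fix $h\in[2m/n,1]$ and an $h$-partition $I_1,\ldots,I_B$. Put $N=nh$, which need not be an integer, and
\begin{align*}
\En_j(v)=\frac1N\sum_{i\in I_j}\omega(v(t_i))+h^{2m-1}\|v^{(m)}\|_{I_j}^2,\qquad T_j=h^{2m-1}\|g_0^{(m)}\|_{I_j}^2 .
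\end{align*}
Call $I_j$ \emph{good} for $v$ if $\En_j(v)\le\gamma^2/4$, and \emph{bad} otherwise. On a good block $\omega(v^*_{I_j})\le2\En_j(v)<\gamma^2$, so that $(v_{I_j}^*)^2\le2\En_j(v)$. Lemma~\ref{lem:med} then gives
\begin{align}
\label{eq:good}
\max_{l<m}h^l\|v^{(l)}\|_{\infty,I_j}\le C\En_j(v)^{1/2}.
\end{align}

The next lemma bounds a supremum with a negative drift, in the spirit of the offset complexities of \citet{LRS:2015}. Its proof uses the Maurey--Pisier inequality \citep[Theorem 2.2]{Pisier:1986}. This states that if $e,e'$ are independent standard normal vectors, $F$ is a Lipschitz map between Euclidean spaces and $\Phi$ is convex, then $\E\Phi\{F(e)-\E F(e)\}\le\E\Phi\{\frac\pi2F'(e)e'\}$.

\begin{lemma}
\label{lem:block}
There are a constant $c_2>0$ and independent variables $W_j\ge0$, not depending on $g_0$, such that $\E e^{cW_j}\le C$ and, for all $v\in\W^{m,2}(I_j)$,
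\begin{align*}
\frac1N\sum_{i\in I_j}\{\rho_\gamma(e_i-v(t_i))-\rho_\gamma(e_i)\}+\frac12h^{2m-1}\|v^{(m)}\|_{I_j}^2\ge c_2\En_j(v)-\frac{W_j}{N}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\bar\rho(x)=\E\{\rho_\gamma(e_1-x)-\rho_\gamma(e_1)\}$, and let $\varphi$ be the standard normal density. The function $\bar\rho$ is even, and for $x\ge0$
\begin{align*}
\bar\rho'(x)=2e^{-x^2/2}\int_0^\infty\psi_\gamma(y)\sinh(xy)\varphi(y)\,dy\ge0.
\end{align*}
By \eqref{eq:loss}, $\bar\rho(x)\ge cx^2$ on $[0,1]$, and hence $\bar\rho\ge c$ on $[1,\infty)$. We also have $\bar\rho(x)\ge\{\rho_\gamma(x)-1\}/2$. Together these bounds give $\bar\rho\ge2c_2\omega$ for some $c_2\in(0,1/4]$.

Let $F_v(e)=-\sum_{i\in I_j}\{\rho_\gamma(e_i-v(t_i))-\rho_\gamma(e_i)\}$. The asserted inequality holds with
\begin{align*}
W_j=\sup_v\{F_v(e)-\E F_v(e)-c_2N\En_j(v)\}.
\end{align*}
These variables are independent, and they are nonnegative because $v=0$ is allowed. Apply the Maurey--Pisier inequality to finite subsets of a countable dense set of functions $v$ and pass to the limit. This gives $\E e^{sW_j}\le\E e^{sW'}$ for $s>0$, where
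\begin{align*}
W'=\sup_v\Big\{\frac\pi2\sum_{i\in I_j}e_i'\tau_i(v)-c_2N\En_j(v)\Big\},\qquad \tau_i(v)=\psi_\gamma(e_i)-\psi_\gamma(e_i-v(t_i)).
\end{align*}

Condition on $e$. For $r>0$ consider the set of vectors $\mathcal T_r=\{\tau(v):\En_j(v)\le r^2\}$ with the norm $(N^{-1}\sum_i\tau_i^2)^{1/2}$. It contains zero, and its radius is at most $Cr$ because $\tau_i(v)^2\le C\omega(v(t_i))$. We claim that, for $\epsilon\le Cr$, its $\epsilon$-entropy is at most $C(r/\epsilon)^{1/m}$. We use the fact that the unit ball of $\W^{m,2}([0,1])$ has $\epsilon$-entropy at most $C\epsilon^{-1/m}$ in the supremum norm \citep{BS:1967}.

If $r\le\gamma/2$, then by \eqref{eq:good} the functions $v$, rescaled to $[0,1]$, lie in a Sobolev ball of radius $Cr$. The claim follows because $\psi_\gamma$ is Lipschitz.

If $r>\gamma/2$, write $v=P+v_1$ with $P$ a Taylor polynomial of degree $m-1$. The remainders $v_1$ lie in such a ball, and we cover them by an $\epsilon$-net. The function $\psi_\gamma$ is a difference of two monotone functions bounded by $C\gamma$. For fixed $v_1$, composing either of them with the maps $i\mapsto e_i-v_1(t_i)-P(t_i)$ gives a VC-subgraph class whose index is bounded in terms of $m$. Its covering numbers are at most $(Cr/\epsilon)^C$ \citep[Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7]{VW:1996}. The claim follows in this case too.

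Let $G(r)=\sup_{\tau\in\mathcal T_r}\sum_ie_i'\tau_i$. Dudley's entropy bound and Gaussian concentration now give
\begin{align*}
\Pr\big[G(r)>CN^{1/2}r(1+y)\mid e\big]\le e^{-y^2/2},\qquad y\ge0.
\end{align*}
If $W'>t$, then splitting the range of $N\En_j(v)$ at $t,2t,4t,\ldots$ shows that $G\{(2^lt/N)^{1/2}\}\ge c2^lt$ for some $l\ge0$. Hence $\Pr[W'>t]\le\sum_{l\ge0}\exp(-c2^lt)$ for $t\ge C$. This yields the exponential moment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
We first check existence. Split a minimizing sequence into Taylor polynomials $P_l$ of degree $m-1$ and remainders. Along a subsequence the remainders converge weakly to some $v$, and each $P_l(t_i)$ converges in $[-\infty,\infty]$. Some polynomial $P$ of degree less than $m$ takes all the finite limits: if there are at least $m$ of them then $P_l$ converges, and otherwise we interpolate. As $\rho$ is nondecreasing in $|x|$, the function $P+v$ is a global minimizer.

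Write $D=D_q$, and let $N_0\ge2m$ be a large constant to be specified. Suppose first that $D\le n/N_0$. Take $h=1/D$, so that $\lambda=h^{2m}$, $N=n/D\ge N_0$ and $r_q=1/N$. Put $T=h^{2m-1}R^2$, and note that $\sum_jT_j\le T$ and $hT\le d/n\le1/N$. Define
\begin{align*}
\theta=\frac{2-q}{2-q+2mq},\qquad \beta=2m\theta,\qquad\text{so that}\qquad \frac1{\kappa_q}=2m-1+\frac{2m+1}{\beta}.
\end{align*}

\emph{Step 1: global comparison.} Write $L_{\gamma,\lambda}(g_0+v)-L_{\gamma,\lambda}(g_0)=h\sum_j\Delta_j(v)$, where $\Delta_j$ collects the contributions of $I_j$. Lemma~\ref{lem:block} and the inequality $(s+t)^2-s^2\ge t^2/2-2s^2$ give
\begin{align}
\label{eq:Delta}
\Delta_j(v)\ge c_2\En_j(v)-2T_j-W_j/N .
\end{align}
Since $B\ge D/3\to\infty$, we have $\sum_jW_j\le CB$ with probability tending to one. We work on this event. Let $\gh$ be any global minimizer and abbreviate $\En_j=\En_j(u)$. From $\sum_j\Delta_j(u)\le0$ we obtain
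\begin{align}
\label{eq:total}
h\sum_j\En_j\le C/N.
\end{align}
In particular, if $N_0$ is large enough, at least one block is good for $u$.

\emph{Step 2: local comparison.} We use a cut-off argument of the kind familiar from free boundary problems \citep{AC:1981}. A \emph{cluster} $J$ is a maximal run of bad blocks together with the one or two good blocks adjacent to it. Every block belongs to at most two clusters. Put $S=\sum_{j\in J}\En_j$ and $T_J=\sum_{j\in J}T_j$, and let $|J|$ be the number of blocks in $J$. Then $S>\gamma^2/4$ and $|J|\le12S/\gamma^2$.

Choose a smooth $\chi$ with values in $[0,1]$ that vanishes on the run, equals one outside $J$, and has $|\chi^{(l)}|\le Ch^{-l}$ for $l\le m$. On the run, $\Delta_j(\chi u)=0$. On the adjacent good blocks, \eqref{eq:good}, the Leibniz rule and $|\psi_\gamma|\le C\gamma$ give $\Delta_j(\chi u)\le C\gamma^2+T_j$. Comparing $\gh$ with $g_0+\chi u$ and using \eqref{eq:Delta}, we find
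\begin{align*}
S\le C_1\Big(\gamma^2+T_J+\sum_{j\in J}W_j/N\Big)
\end{align*}
for a constant $C_1$. Put $\eta=1/(24C_1)$ and $X_j=\max_{l\ge j}\{\sum_{i=j}^l(W_i/N-\eta)\}_+$. If $j(J)$ is the first block of $J$, the last sum is at most $X_{j(J)}+12\eta S$. Therefore
\begin{align}
\label{eq:cluster}
S\le6C_1\max\{\gamma^2,\ T_J,\ X_{j(J)}\}.
\end{align}
For $N_0$ large enough, $\E\exp\{c(W_i-\eta N)\}\le1$. The maximal inequality for nonnegative supermartingales then gives $\Pr[X_j>t]\le e^{-cNt}$. Hence $\E X_j^{1+\beta}\le C/N$.

\emph{Step 3: the squared error on a cluster.} Put $s=S/\gamma^2$. We show that
\begin{align}
\label{eq:interp}
\|u\|_J^2\le ChSs^\beta .
\end{align}
Let $w=\lceil(12s)^\theta\rceil$, so that $w\le Cs^\theta$. Suppose that $|J|\le w$, which always holds when $q=0$. Expanding $u$ about a point of a good block and using \eqref{eq:good} gives $\|u\|_{\infty,J}^2\le C|J|^{2m-1}S$. Hence $\|u\|_J^2\le Chw^{2m}S$, which implies \eqref{eq:interp}.

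If $|J|>w$, then $q>0$, and we split $J$ into pieces of between $w$ and $2w$ blocks. Let $K$ be a piece, and let $S_K$ be the sum of its $\En_j$. Then $\omega(u_K^*)\le2S_K/w$, and so
\begin{align*}
(u_K^*)^2\le C(S_K/w)\{1+(s/w)^{2/q-1}\}.
\end{align*}
By Lemma~\ref{lem:med}, $\|u\|_K^2\le ChS_K\{1+(s/w)^{2/q-1}+w^{2m}\}$. As $(1-\theta)(2/q-1)=\beta$, this is at most $ChS_Ks^\beta$. Summing over the pieces proves \eqref{eq:interp}.

\emph{Step 4: summation.} Considering the three cases in \eqref{eq:cluster} separately gives
\begin{align*}
Ss^\beta\le C\big\{S+T_J(T/\gamma^2)^\beta+X_{j(J)}^{1+\beta}\big\}.
\end{align*}
Distinct clusters have distinct first blocks, and $\|u\|_{I_j}^2\le Ch\En_j$ on good blocks. Consequently,
\begin{align*}
\|u\|^2\le Ch\sum_j\En_j+ChT(T/\gamma^2)^\beta+Ch\sum_jX_j^{1+\beta}.
\end{align*}
The first term is at most $C/N$ by \eqref{eq:total}. The last has mean at most $C/N$ and depends on neither $g_0$ nor $\gh$. For the middle term, put $z=d^2/(n\gamma^2)$ and $x=D/d$. Then
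\begin{align*}
hT(T/\gamma^2)^\beta=\frac dn\,x^{-2m}(zx^{1-2m})^\beta=\frac1N\big(zx^{-1/\kappa_q}\big)^\beta\le\frac1N .
\end{align*}
Markov's inequality completes the case $D\le n/N_0$.

If $D>n/N_0$, then $r_q\ge1/N_0$, and it suffices to show that $\|u\|^2=O_P(1)$ uniformly. The function $g_1(t)=g_0(t)+\sum_ie_ib(nt-i+1)$ interpolates the data. Since $R^2\le n^{2m}$, it satisfies $\|g_1^{(m)}\|^2=O_P(n^{2m})$. For $\lambda=n^{-2m-2}$, comparison with $g_1$ gives $\|\gh^{(m)}\|^2=O_P(n^{2m})$ and $\sum_i\rho_\gamma(e_i-u_i)=O_P(1/n)$. The latter implies that $\max_i|e_i-u_i|\le1$ with probability tending to one. Now apply \eqref{eq:emb} with $h=2m/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
If $d=O(\gamma\sqrt n)$, then $r_q=O(d/n)$ and Theorem~\ref{thm:2} applies. Otherwise $z=d^2/(n\gamma^2)\to\infty$ along a subsequence. Along it $r_1n/d=\min\{z^{\kappa_1},n/d\}\to\infty$, and Theorem~\ref{thm:1}(ii) applies.
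\end{proof}

\section{Proof of Theorem 3}

We test \eqref{eq:stat} against a localized derivative of the error, as in the identity of \citet{Poh:1965}. This shows that the error is large in a Sobolev norm. A Caccioppoli inequality with the usual iteration \citep[see][]{Giaq:1983} then shows that it is large in $\mathcal L^2$. We use the standard interpolation inequality: for an interval $I$ of length $l$, $j<m$ and $\eta>0$,
\begin{align}
\label{eq:ehrling}
l^j\|v^{(j)}\|_{\infty,I}\le\eta\,l^{m-1/2}\|v^{(m)}\|_I+C_\eta\,l^{-1/2}\|v\|_I .
\end{align}
In this section constants may also depend on the fixed $\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Let $x_*$ be the minimum in \eqref{eq:local}. Define $N,h,x$ by \eqref{eq:par1}, and define $\ell,a,\mu$ from a small constant $c_*$ as in the proof of Theorem~\ref{thm:1}. Put $M=n\ell$, which tends to infinity. Take
\begin{align*}
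g_0(t)=-\frac{a}{m!}\Big(\frac t\ell-1\Big)^m1\{t\le\ell\},
\end{align*}
so that $\|g_0^{(m)}\|=R$. Lemma~\ref{lem:var} covers $\lambda\le h^{2m}$. For $\lambda\ge h^{2m}$, \eqref{eq:par2} gives
\begin{align}
\label{eq:par4}
\mu a^2\ge\frac1{c_1}\,\frac{d^2}{n}\,x^{-1/\kappa_0}\ge\frac1{c_*},\qquad \mu^2a^2M\ge c_1^{-2m}\,d\,x^{-4m-1}\ge\frac1{c_*^2}.
\end{align}

Let $\gh$ be a stationary point of $L_{\gamma',\lambda}$, and put $f(s)=u(\ell s)/a$ on $[0,1]$. Since $\|u\|^2\ge\ell a^2\|f\|^2$, by \eqref{eq:par2} it suffices to bound $\|f\|$ from below by a constant. The function $f$ is a piecewise polynomial, $f^{(m)}$ is Lipschitz, and $f^{(m)}(0)=1$ because $\gh^{(m)}(0)=0$. With $s_i=(i-1/2)/M$, equation \eqref{eq:stat} becomes
\begin{align}
\label{eq:scaled}
\int_0^1f^{(m)}V^{(m)}+V^{(m-1)}(0)=\frac1{2\mu aM}\sum_{i=1}^M\psi_{\gamma'}\{e_i-af(s_i)\}V(s_i)
\end{align}
for all $V\in\W^{m,2}([0,1])$ that vanish near $1$. Put $p^2=\sum_{j\le m}\|f^{(j)}\|_{[0,1/2]}^2$.

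\emph{Step 1: $p$ is bounded from below.} Let $\chi$ be smooth and nonincreasing, equal to one near $0$ and to zero on $[1/2,1]$. Take $V=\chi f'$. Then $V^{(m-1)}(0)=1$ and
\begin{align*}
\int_0^1\chi f^{(m)}f^{(m+1)}=-\frac12-\frac12\int_0^1\chi'|f^{(m)}|^2.
\end{align*}
The other terms from the Leibniz rule are bounded by $Cp^2$. The left side of \eqref{eq:scaled} is therefore at least $1/2-Cp^2$.

For the right side, put $F_y=\chi f'1\{af<y\}$. Since $\psi_{\gamma'}$ vanishes at infinity,
\begin{align}
\label{eq:layer}
\psi_{\gamma'}\{e_i-af(s_i)\}V(s_i)=\int_{\mathbb R}\psi_{\gamma'}'(e_i-y)F_y(s_i)\,dy .
\end{align}
We claim that the total variation of $F_y$ is at most $Cp$, uniformly in $y$; compare \citet{Savare:1996}. The set $\{af<y\}\cap[0,1/2]$ has finitely many components $K$. Each contributes at most $\int_K|f''|+2\|f'\|_{\infty,K}$ to the variation of $f'1\{af<y\}$. For all but two of them, $f$ has equal values at the two ends, so Rolle's theorem gives $\|f'\|_{\infty,K}\le\int_K|f''|$. The total is at most $3\int_0^{1/2}|f''|+4\|f'\|_{\infty,[0,1/2]}\le Cp$, as $m\ge2$. Multiplication by $\chi$ preserves this bound, which proves the claim.

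Let $Q(y)=\E\psi_{\gamma'}'(e_1-y)$, so that $\int|Q|\le C$, and define
\begin{align*}
\Xi=\int_{\mathbb R}\ \sup_{\gamma'\in[1,\gamma]}\ \max_{l\le M}\ M^{-1/2}\Big|\sum_{i\le l}\{\psi_{\gamma'}'(e_i-y)-\E\psi_{\gamma'}'(e_1-y)\}\Big|\,dy.
\end{align*}
Write $\psi'_{\gamma'}=\psi_1'+\int_1^{\gamma'}\partial_t\psi_t'\,dt$. Both $|\psi_1'(y)|$ and $|\partial_t\psi_t'(y)|$ are at most $Ce^{-cy^2}$ for $t\in[1,\gamma]$. Doob's inequality, applied to each of these functions, bounds the mean of the integrand of $\Xi$ by $Ce^{-cy^2}$. Hence $\E\Xi\le C$.

Now average \eqref{eq:layer} over $i$. Use summation by parts for the centred terms, and the bound $Cp/M$ for the error of the Riemann sum of $F_y$. This gives
\begin{align*}
\Big|\frac1M\sum_i\psi_{\gamma'}\{e_i-af(s_i)\}V(s_i)-\int_{\mathbb R}Q(y)\int_0^1F_y(s)\,ds\,dy\Big|\le\frac{Cp(1+\Xi)}{M^{1/2}}.
\end{align*}
The double integral equals $-a^{-1}\int_0^1\chi(s)\frac{d}{ds}\bar\rho\{af(s)\}\,ds$, where $\bar\rho(t)=\E\{\rho_{\gamma'}(e_1-t)-\rho_{\gamma'}(e_1)\}$. The loss is bounded, so integration by parts bounds this by $C/a$. With \eqref{eq:par4} and \eqref{eq:scaled} we conclude that
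\begin{align*}
1/2\le Cp^2+Cc_*+Cp\,c_*(1+\Xi).
\end{align*}
Choose $c_*$ so small that $Cc_*\le1/4$ and $\Pr[c_*(1+\Xi)>1]\le\epsilon/2$. Outside this event $p\ge p_0$, for a constant $p_0>0$ that does not depend on $c_*$.

\emph{Step 2: $\|f\|$ is bounded from below.} Let $\Phi(s)=\int_0^s|f^{(m)}|^2$. For $1/2\le s<s'<1$, choose a smooth $\zeta$ with values in $[0,1]$ that equals one on $[0,s]$, vanishes on $[s',1]$, and has $|\zeta^{(j)}|\le C(s'-s)^{-j}$ for $j\le m$. Take $V=\zeta f$ in \eqref{eq:scaled}.

Since $y\psi_{\gamma'}(y)\ge0$, we have $t\psi_{\gamma'}(e-t)\le C|e|$ for all $t$. With probability tending to one, $M^{-1}\sum_{i\le M}|e_i|\le1$, and the right side of \eqref{eq:scaled} is then at most $C/(\mu a^2)\le Cc_*$. Applying the Leibniz rule and \eqref{eq:ehrling} on $[s,s']$ to the left side, we obtain
\begin{align*}
\Phi(s)\le2^{-2m-1}\Phi(s')+C(s'-s)^{-2m}\|f\|^2+|f^{(m-1)}(0)|+Cc_* .
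\end{align*}
Iterate along the points $1-2^{-l}$, $l\ge1$. As $\Phi(1)<\infty$, this gives $\Phi(1/2)\le C\{\|f\|^2+|f^{(m-1)}(0)|+c_*\}$. A further use of \eqref{eq:ehrling}, now on $[0,1/2]$, yields for every $\eta>0$
\begin{align*}
p^2\le C\eta p+Cc_*+C_\eta(\|f\|+\|f\|^2).
\end{align*}
Take $C\eta=p_0/4$, and decrease $c_*$ if necessary so that $Cc_*\le p_0^2/4$. Then $\|f\|+\|f\|^2\ge p_0^2/(2C_\eta)$. The exceptional events do not depend on $\lambda$, $\gamma'$ or $\gh$, and their total probability is at most $\epsilon$ for large $n$.
\end{proof}

\section{Proofs of Theorems 4 and 5 and Proposition 1}

\begin{proof}[Proof of Theorem~\ref{thm:4}]
Here we keep the original scale, and constants may depend on $g_0$ and $\gamma$. Comparison with the zero function shows that every global minimizer has $\lambda\|\gh^{(m)}\|^2\le C\sigma^2$. Fix a smooth $v$ with compact support in $(0,1)$ and $\langle g_0^{(m)},v\rangle=1$. Integration by parts gives
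\begin{align*}
1\le\|v\|\,\|\gh^{(m)}\|+\|v^{(m)}\|\,\|\gh-g_0\|.
\end{align*}
Hence there is a constant $C_2$ such that $\|\gh-g_0\|\ge c$ whenever $\lambda\ge C_2\sigma^2$. This exceeds the asserted bound.

For smaller $\lambda$, put $N=\lceil n(C_2\sigma^2)^{1/(2m)}\rceil$ and $h=N/n$. Then $N\to\infty$ and $h\asymp\sigma^{1/m}$. After division by $\sigma$ we have $R_1^2\le Ch^{-2m}$, so that
\begin{align*}
NR_1^2(h^{2m+1}+n^{-2m})\le C(nh^2+N^{1-2m})\to0.
\end{align*}
Lemma~\ref{lem:var} gives $\|\gh-g_0\|^2\ge c\sigma^2/N$, as required.

Finally, Lemma~\ref{lem:ls} with $h=(\sigma^2/n)^{1/(2m+2)}$ bounds the least-squares error by $C\sigma^2/(nh)$. The ratio of the two bounds is $C\sigma^{1/m}/h=C(n\sigma^{2/m})^{1/(2m+2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:5}]
Constants may depend on $\alpha$. For $g_0\in\G_1$, the success probability $1/(1+e^{-g_0})$ lies in $\G(C)$, by \eqref{eq:ehrling} and the chain rule. By Lemma~\ref{lem:ls} with $h=1/d$, the least-squares spline fitted to the $Y_i/k$ estimates it with mean squared error $O\{d/(nk)\}$. Truncating this fit to $[1/(1+e),e/(1+e)]$ and taking logits proves the first assertion.

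For the second, let $\xi_\theta$ and $v_\theta\le k/4$ be the mean and variance of $f_\theta$. For $|s|\le1$ the ratio $v_{\theta+s}/v_\theta$ lies in $[1/e,e]$. Moreover,
\begin{align*}
f_\theta(y)=f_{\theta+s}(y)\,e^{-s(y-\xi_\theta)}\,\E_\theta e^{s(Y-\xi_\theta)}.
\end{align*}
Take $s=\pm(1+v_\theta)^{-1/2}$, so that the expectation is bounded. A binomial probability is at most $C(1+\text{variance})^{-1/2}$, and so
\begin{align*}
f_\theta(y)\le C(1+v_\theta)^{-1/2}\exp\{-|y-\xi_\theta|(1+v_\theta)^{-1/2}\}.
\end{align*}
Thus $|y-\xi_\theta|^jf_\theta^\alpha(y)\le Ck^{(j-\alpha)/2}$ for $j=1,2$, and $v_\theta f_\theta^\alpha(y)\le Ck^{1-\alpha/2}$. Differentiating $l_\alpha$ in $\theta$ now gives $|l_\alpha'|\le Ck^{(1-\alpha)/2}$ and $|l_\alpha''|\le Ck^{1-\alpha/2}$. The functions
\begin{align*}
\Psi_i(x)=-k^{(\alpha-1)/2}\,l_\alpha'\big(Y_i,\,g_0(t_i)+k^{-1/2}x\big)
\end{align*}
are therefore uniformly bounded and uniformly Lipschitz.

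Multiply $\gh$ and $g_0$ by $k^{1/2}$. After a rescaling of $\lambda$, the stationarity equation of \eqref{eq:dpd} is \eqref{eq:stat} with $\Psi_i(u_i)$ in place of $\psi_\gamma(e_i-u_i)$. Let $k^{1/2}g_0$ be the bump from the proof of Theorem~\ref{thm:1}(ii), with $R=k^{1/2}$ and $\gamma=1$. Then $g_0\in\G_1$ for large $n$. The second part of Lemma~\ref{lem:bias} used only the boundedness of the score, so it still applies.

It remains to check Lemma~\ref{lem:var}. For $t_i\ge1/2$ we have $g_0(t_i)=0$, and
\begin{align*}
\Psi_i(0)=(1+\alpha)k^{-1/2}(Y_i-k/2)\{k^{1/2}f_0(Y_i)\}^\alpha.
\end{align*}
These variables are independent, identically distributed, symmetric and bounded. Since $k\to\infty$, the de Moivre--Laplace theorem bounds their variance away from zero. Define $Z_j$ and $v$ as in Lemma~\ref{lem:var}, with $\Psi_i(0)$ in place of $e_i$. Then $\E Z_j^2\asymp1/N$ and $\E Z_j^4\le C/N^2$. By Chebyshev's inequality,
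\begin{align*}
\frac1n\sum_i\Psi_i(0)v(t_i)=h\sum_jZ_j^2\in[c/N,C/N]
\end{align*}
with probability tending to one. This gives \eqref{eq:vbound} and the lower bound on the left side of \eqref{eq:vartest}, which holds up to a constant factor. The rest of that proof is unchanged, and the argument for Theorem~\ref{thm:1}(ii) gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
Take $h=1/d$, $N=n/d$ and $u=\widetilde g-g_0$. Suppose that $N\epsilon_j$ responses in $I_j$ are replaced, and put $U=\|u\|_{\infty,I_j}$. Let $v$ be a Taylor polynomial of $g_0$ on $I_j$ of degree $m-1$, minus $g_0$, so that $\|v\|_{\infty,I_j}^2\le CT_j$. Huber's loss $\rho_\gamma$ is $\gamma$-Lipschitz, so the definition of $\widetilde g$ implies
\begin{align}
\label{eq:huber}
\frac1N\sum_{i\in I_j}\rho_\gamma(e_i-u_i)\le\frac1N\sum_{i\in I_j}\rho_\gamma(e_i-v(t_i))+C\gamma\epsilon_j(U+T_j^{1/2}).
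\end{align}

Let $\bar e$ be the average of the $|e_i|$ over $I_j$. Note that $\gamma|x|-\gamma^2/2\le\rho_\gamma(x)\le\gamma|x|$, and that $u^{(m)}=-g_0^{(m)}$ on $I_j$. From \eqref{eq:huber} and Lemma~\ref{lem:med} we get
\begin{align*}
U\le C(\gamma+\bar e+T_j^{1/2}+\epsilon_jU).
\end{align*}
The last term is absorbed when $\epsilon_j\le c$. Since $T_j\le\En_j(u)$, on a bad block this gives $U^2\le C\{\En_j(u)+(\bar e-\E\bar e)^2\}$. On a good block the same bound follows from \eqref{eq:good}.

Next combine Lemma~\ref{lem:block}, \eqref{eq:huber} and the inequality $\rho_\gamma(e-x)-\rho_\gamma(e)\le-x\psi_\gamma(e)+x^2/2$. This yields
\begin{align*}
c_2\En_j(u)\le\frac{W_j}N+CT_j+\Big|\frac1N\sum_{i\in I_j}\psi_\gamma(e_i)v(t_i)\Big|+C\gamma\epsilon_j(U+T_j^{1/2}).
\end{align*}
The third term has mean at most $C(T_j/N)^{1/2}$. After absorbing $\gamma\epsilon_jU$, we obtain $U^2\le\Omega_j+C\gamma^2\epsilon_j^2$. Here $\Omega_j$ does not depend on the replacements, and $\E\Omega_j\le C(T_j+1/N)$. Multiply by $3h$ and sum over $j$. The result follows from $h\sum_jT_j\le d/n$, $hB/N\le d/n$ and $h\sum_j\epsilon_j^2\le d\,n_{\rm out}^2/n^2$.
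\end{proof}

\end{document}
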